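# Generic Contiguity: Lower Bounds for Every Family of Equal-Size Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generic Dijkstra algorithm finds shortest paths under the continuity and contiguity constraints, and the problem is tractable because there are few contiguous sets of units. We prove converses that hold for every notion of contiguity. Let a demand for $b$ out of $U$ units be allowed to use any of $N\ge2$ prescribed sets of size $b$. For every such family, a deterministic algorithm that only combines and compares costs, and is correct for all totally ordered commutative cost structures, needs $(1-o(1))Nm$ comparisons in the worst case on acyclic networks with $m\gg(U\log N)^2$ edges. One search per set matches this bound, including the constant. For smaller networks, down to order $U\log^2N$ edges, we prove the bound $\Omega(N(m/(U\log N))^2)$, and show that some families nearly attain it. For real costs, linear programs need $N^{1-o(1)}$ inequalities on networks with $UN^{o(1)}$ edges. Finally, if the number of allowed sets eventually exceeds every polynomial in $U$, there is no polynomial-time algorithm unless $k$-Clique has randomized algorithms whose exponent does not depend on $k$.

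## I. Introduction

The generic Dijkstra algorithm [1], [2] routes a connection in a network whose edges each offer $U$ units of a resource. The connection must use the same units on every edge (*continuity*), and those units must form an interval (*contiguity*).

Szcześniak, Woźna-Szcześniak and Olszewski [1] proved the algorithm correct for an abstract cost with an ordering $<$ and an operator $\oplus$. They argued tractability by counting: there are only $U(U+1)/2$ intervals. They asked whether the algorithm is optimal, and how it compares with the *filtered-graphs algorithm*, which runs one ordinary search per interval.

An interval is only one meaning of contiguity. Equipment might split a connection into a few intervals [3], or let it step over single occupied units. Every such rule gives a family of sets that a demand for $b$ units may use. We call these sets *channels*, and denote their number by $N$.

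Counting shows tractability whenever the channels are few and easy to list. One could hope to go much further. A large family may have a simple description, and its filtered graphs overlap heavily, so an algorithm might share most of the work between them.

Our contribution is to show that the structure of the family does not help in the worst case. The following holds for **every** family of $N\ge2$ channels of equal size, and already for one demand and one target.

- A deterministic *generic* algorithm, i.e., one that uses only $\oplus$ and $<$ and works for every cost structure, needs $(1-o(1))Nm$ comparisons on acyclic networks with $m\gg(U\log N)^2$ edges. On these networks the filtered-graphs algorithm is optimal, including the leading constant (Theorem 8, Corollary 9).
- For smaller $m$, down to order $U\log^2N$, it needs $\Omega(N(m/(U\log N))^2)$ comparisons. No bound valid for all families is larger by a factor $U^\varepsilon$ (Proposition 10).
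- For real costs, the same bounds hold for fixed recurrences built from $\min$ and $+$ (Corollary 11). Linear programs need $N^{1-o(1)}$ inequalities on networks with $UN^{o(1)}$ edges (Theorem 13).

These results rely on no complexity hypothesis. For unrestricted algorithms we obtain conditional bounds, under assumptions on the growth of the family (Theorem 14).

## II. Related works

The generic Dijkstra and filtered-graphs algorithms were compared by simulation in [2], [4], where the former was usually faster. The worst-case analysis of [1] is an upper bound for intervals. To the best of our knowledge, no lower bound was known that applies to every family of channels.

Karger, Koller and Phillips [5] proved a lower bound for all-pairs algorithms that compare the real costs of paths. That kind of model cannot give our bound. By the result of Kane, Lovett and Moran [6], $O(m^2\log m)$ comparisons of sums of real edge costs determine the order of all paths, provided other computation is free. We therefore use the freedom in the cost structure that [1] allows.

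Schnorr [7] and Jerrum and Snir [8] bounded the size of monotone circuits using families of vectors that cannot be recombined. Jukna [9] discusses such Sidon sets in dynamic programming. Circuits do not adapt to the costs. Our new step turns a Sidon set into a family of ordered monoids, so that the bound holds for adaptive algorithms. Breaking ties at the threshold of a weight function, as we do there, resembles a construction of Taylor and Zwicker [10] for voting games.

The closest result on arbitrary families is by Scheder and Zumstein [11]. They showed that satisfiability restricted to any exponentially large set of assignments is not in P, unless NP has polynomial circuits. Theorem 14 treats routing, and needs only superpolynomial size. We use hashing in the manner of Valiant and Vazirani [12], and the observation of Berkowitz [13] that a fixed number of ones lets a monotone device simulate negation.

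For linear programs, we use the method of Yannakakis [14] and the matrix of Kwan, Sauermann and Zhao [15], whose analysis rests on a theorem of Sgall [16]. What we add is an embedding of that matrix for an arbitrary family of channels.

## III. Preliminaries and terminology

### A. Constraint and channel

The set of units is $\Omega=\{0,\dots,U-1\}$. A *constraint* is any family of nonempty subsets of $\Omega$, and $S$ is its size. For a demand of $b$ units, the *channels* are the members of size exactly $b$. We denote their family by $\mathcal F$, and let $N=|\mathcal F|$. Some demand has $N\ge S/U$. Logarithms are binary.

Intervals give $S=U(U+1)/2$ and $N=U-b+1$. Unions of at most $k$ intervals give $S=\Theta(U^{2k})$ for fixed $k$. Sets whose consecutive members differ by at most two are counted by the Fibonacci recurrence, and give $S=\Theta(((1+\sqrt5)/2)^U)$.

### B. Network model

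A *network* is a directed multigraph with $n$ vertices and $m$ edges, a source $s$, a target $t\neq s$, and a set $\mathrm{AU}(e)\subseteq\Omega$ of available units for each edge $e$. Costs are given separately.

An edge *carries* a set $F$ if $F\subseteq\mathrm{AU}(e)$. A path carries $F$ if all its edges do. A path from $s$ to $t$ is *feasible* if it carries some channel. The *filtered graph* of $F$ consists of the edges that carry $F$.

### C. Generic algorithm

**Definition 1** (Cost structure). A cost structure is a totally ordered set with an associative and commutative operator $\oplus$ and an identity $0$, such that $0$ is the least element and
$$x\le y\implies x\oplus z\le y\oplus z.$$

Examples are the nonnegative reals with addition, with capped addition, or with the maximum. In the last two, unequal costs can become equal when an edge is appended. The assumptions of the generic Dijkstra algorithm in [1] permit this, and our construction uses it.

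**Definition 2** (Generic algorithm). A generic algorithm knows the channels and the network. It accesses the costs only by comparing two $\oplus$-sums of edge costs, with the outcome $<$, $=$ or $>$. For every cost structure and all edge costs, it returns a cheapest feasible path, if there is one.

We count only the comparisons. The sums may be over arbitrary multisets of edges and may be chosen adaptively. The generic Dijkstra and filtered-graphs algorithms both access costs in this way.

## IV. Reading a channel

An edge can demand that a unit be absent from the channel, but not that it be present. We obtain both tests by charging a path for every unit it keeps. To this end, edges get integer *lengths*.

### A. Scan

A *test* is a pair $(A,\beta)$ with $A\subseteq\Omega$ and $\beta\in\{0,1\}$. A set $F$ *passes* the test if $|A\cap F|\equiv\beta\pmod2$.

The *scan* of this test has vertices $(u,\sigma)$ for $0\le u\le U$ and $\sigma\in\{0,1\}$. For $u<U$, two edges leave $(u,\sigma)$:

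- a *skip* edge to $(u+1,\sigma)$, of length 1, with available units $\Omega\setminus\{u\}$;
- a *take* edge of length 2, with available units $\Omega$, to $(u+1,1-\sigma)$ if $u\in A$, and to $(u+1,\sigma)$ otherwise.

The *entry* is $(0,0)$, and the *exit* is $(U,\beta)$. A scan has $4U$ edges.

### B. Program

A *program* is a directed multigraph whose vertices are arranged in levels, with $s$ in the first and $t$ in the last. Every arc leads from one level to the next, and the arcs between two consecutive levels form a *stage*. In a *test stage* every arc bears a test. In a *plain stage* none does. A *route* is a path from $s$ to $t$ in the program.

To get the network of a program, we replace each test arc by its own scan, identifying the entry and exit with the ends of the arc. A plain arc becomes an edge of length 1 with all units available. For $h$ test stages and $g$ plain stages, let
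$$L=h(U+b)+g.$$

**Lemma 3.** *Let $|F|=b$. Every path from $s$ to $t$ that carries $F$ has length at least $L$. Those of length $L$ correspond one-to-one to the routes all of whose tests $F$ passes. This also holds if edge directions are ignored.*

*Proof.* The edges form $hU+g$ consecutive layers, and a path uses at least one edge from each. A test stage has one layer per unit. In the layer of a unit of $F$, only take edges carry $F$. Hence the length is at least $hU+g+hb=L$.

Equality holds exactly when the path uses one edge per layer, takes the units of $F$, and skips the others. Such a path only moves forward. In a scan it leads from $(0,0)$ to $(U,|A\cap F|\bmod2)$, which is the exit exactly when $F$ passes the test. ∎

We call a feasible path of length $L$ *tight*.

### C. Hash

A *hash* is an affine map $H:\mathbb F_2^U\to\mathbb F_2^r$, applied to the incidence vectors of sets. The condition that bit $H_i(F)$ has a given value is a test.

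**Lemma 4.** *Let $\mathcal F$ consist of $N$ channels.*

1. *If $2^r\ge N^2$, some hash is injective on $\mathcal F$.*
2. *For each $y\in\{0,1\}^r$, a uniformly random hash has $y\in H(\mathcal F)$ with probability at least $N/(N+2^r)$.*

*Proof.* The values of a random affine map are uniform and pairwise independent. In the first case, the expected number of colliding pairs is $\binom N2 2^{-r}<1$.

In the second, let $Z$ count the channels mapped to $y$, and let $\mu=N2^{-r}$. Then $\mathbb EZ=\mu$ and $\mathbb EZ^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge\mu/(1+\mu)$. ∎

## V. A cost structure for every ranking

With real costs, a few comparisons of paths imply many others. We now build cost structures in which a large set of sums can be ordered arbitrarily.

### A. Bags and weights

Let $Y=Y_1\times\dots\times Y_d$ be a product of $d\ge2$ finite sets. A *symbol* $\langle i,j,\alpha,\beta\rangle$, where $i<j$, assigns $\alpha\in Y_i$ to coordinate $i$ and $\beta\in Y_j$ to coordinate $j$. A *bag* is a finite multiset of symbols, and bags are added with multiplicities. The bag of a tuple $y\in Y$ is
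$$\chi(y)=\sum_{i<j}\langle i,j,y_i,y_j\rangle .$$
Distinct tuples have distinct bags.

The *weight* $w(x)$ of a bag $x$ is the integer vector that lists, in a fixed order:

1. the number of symbols in $x$, as the first entry;
2. for each pair of coordinates, the number of symbols on that pair;
3. for all distinct $i,j,k$ and each $\alpha\in Y_i$, the number of symbols on $\{i,j\}$ that assign $\alpha$ to $i$, minus the number on $\{i,k\}$ that do.

Weights are additive, and we compare them lexicographically. Let $\theta$ be the vector with $\binom d2$ in the first entry, ones in the entries of the second kind, and zeros elsewhere. A bag has weight $\theta$ exactly when it has one symbol per pair and these symbols agree on every coordinate. Therefore
$$w(x)=\theta\iff x=\chi(y)\text{ for some }y\in Y.\tag{1}$$

A *completion* of $x$ is a bag $u$ with $w(x+u)=\theta$. Bags of equal weight have the same completions.

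**Lemma 5.** *Two different bags of equal weight have at most one completion.*

*Proof.* We first show that
$$\chi(y)+\chi(y')=\chi(z)+\chi(z')\implies z\in\{y,y'\}.\tag{2}$$
Otherwise $z_i\ne y_i$ and $z_j\ne y'_j$ for some $i$ and $j$, possibly equal. Take a pair of coordinates that contains both. The symbol of $\chi(z)$ on this pair does not occur on the left side, a contradiction.

Now let $x\ne x'$ have equal weight and completions $u,u'$. By (1), the four bracketed terms in
$$(x+u)+(x'+u')=(x+u')+(x'+u)$$
are bags of tuples. By (2), $x+u'$ equals $x+u$ or $x'+u'$. Since $x\ne x'$, we get $u=u'$. ∎

### B. The ordering

For each weight whose bags have a completion, we fix one completion once and for all.

A *ranking* is a bijection $\pi:Y\to\{1,\dots,|Y|\}$. If $x$ has the fixed completion $u$, and $x+u=\chi(y)$, we let $\rho(x)=\pi(y)$. If $x$ has no completion, we let $\rho(x)=0$.

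A cost is represented by a pair $(\ell,x)$ of a nonnegative integer and a bag. Pairs are added componentwise, and are compared lexicographically by
$$\mathrm{key}(\ell,x)=(\ell,\,w(x),\,\rho(x)).$$

**Proposition 6.** *For every ranking $\pi$, identifying pairs with equal keys gives a cost structure $\mathcal M_\pi$. Moreover:*

1. *The key of $(\ell,\chi(y))$ is $(\ell,\theta,\pi(y))$.*
2. *The comparison of two given pairs either has the same outcome for all $\pi$, or compares $\pi(y)$ with $\pi(y')$ for two tuples that do not depend on $\pi$.*

*Proof.* Let $\mathrm{key}(\ell,x)\le\mathrm{key}(\ell',x')$. We show that adding a pair $(k,z)$ to both sides preserves the inequality. If $(\ell,w(x))<(\ell',w(x'))$, this follows from additivity. If the pairs are identical, it is trivial.

There remains the case $\ell=\ell'$, $w(x)=w(x')$ and $x\ne x'$. Then $x+z$ and $x'+z$ have equal weight. If they have no completion, the new keys are equal. Otherwise, let $u$ be their fixed completion. Then $z+u$ is a completion of $x$ and $x'$, and by Lemma 5 it is their fixed one. Hence $\rho(x+z)=\rho(x)$ and $\rho(x'+z)=\rho(x')$, and the inequality is preserved.

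Applying this in both directions shows that addition respects equality of keys. So addition is well defined after the identification, and is associative, commutative and monotone. The identity is the least element, because any other pair has a positive length or a positive number of symbols.

The first claim holds because the only completion of $\chi(y)$ is the empty bag. The second holds because lengths, weights and fixed completions do not depend on $\pi$. ∎

## VI. Problem statement

We ask how much work the following problem requires.

Given:

- a constraint and a demand $b$, with their $N$ channels,
- a network with source $s$ and target $t$,
- a cost for every edge.

Find:

- a cheapest feasible path.

This is the routing of a single connection. It asks for less than the tree of [1], which serves all targets and all demands.

### A. The algorithm

The filtered-graphs algorithm finds a cheapest path in the filtered graph of every channel, and keeps the best.

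**Proposition 7.** *The filtered-graphs algorithm can be implemented with $O(N(m+n\log n))$ comparisons, and with at most $Nm$ on acyclic networks.*

*Proof.* In general, use the Dijkstra algorithm with a Fibonacci heap. In an acyclic network, process the vertices in topological order. A vertex with $k\ge1$ candidate costs takes $k-1$ comparisons, so a search takes at most $m-1$. One more compares its result with the best so far. ∎

## VII. Optimality

### A. Intuition

We let a tight path spell out the hash of its channel, and then choose one edge of a complete bipartite graph with $K$ vertices on each side. Its cost is the bag of a tuple that records the hash and the chosen edge.

There are $NK^2$ such paths. By Proposition 6 they can be ranked arbitrarily, and a comparison eliminates at most one of them. For large $K$, the bipartite graph has almost all the edges of the network.

### B. Proof

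**Theorem 8.** *Let $\mathcal F$ be any family of $N\ge2$ channels of equal size. Let $r=\lceil2\log N\rceil$, and let $K\ge1$ be an integer. There is an acyclic network with at most*
$$K^2+16Ur(K+r)$$
*edges, each lacking at most one unit, on which every deterministic generic algorithm makes at least $NK^2-1$ comparisons in the worst case. A randomized one with success probability at least $2/3$ makes at least $NK^2/3-1/2$ in the worst case.*

*Proof.* By Lemma 4, fix a hash $H$ with $r$ bits that is injective on $\mathcal F$. We apply Section V to
$$Y=\{0,1\}^r\times\{1,\dots,K\}^2,\qquad d=r+2.$$

**The network.** We build a program from four consecutive parts, and mark some arcs with symbols.

1. For each pair $i<j\le r$ in turn, there is a block of four parallel chains, one for each $(\sigma,\tau)\in\{0,1\}^2$. A chain has two arcs, which test $H_i=\sigma$ and $H_j=\tau$. The first arc is marked $\langle i,j,\sigma,\tau\rangle$.
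2. From the end of the last block start $K$ otherwise disjoint *left branches* of $r$ stages. In stage $i$, branch $\alpha$ has two parallel arcs, one for each $\sigma\in\{0,1\}$. Arc $\sigma$ tests $H_i=\sigma$ and is marked $\langle i,r+1,\sigma,\alpha\rangle$.
3. For all $\alpha$ and $\beta$, a plain arc marked $\langle r+1,r+2,\alpha,\beta\rangle$ joins the end of left branch $\alpha$ to the start of right branch $\beta$.
4. The $K$ *right branches* end in $t$ and are otherwise disjoint. They are built like the left ones, with marks $\langle i,r+2,\sigma,\beta\rangle$.

There are $8\binom r2+4rK\le4r(K+r)$ test arcs and $K^2$ plain arcs. This gives the stated number of edges.

**The costs.** The cost of an edge is represented by its length and a bag. The mark of a plain arc is the bag of its edge. The mark of a test arc is the bag of each of the two edges that leave the entry of its scan. All other bags are empty. These pairs do not depend on the ranking.

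For each channel $F$ and each choice of $\alpha$ and $\beta$, exactly one route through those branches has all its tests passed by $F$. By Lemma 3, these routes give all the tight paths. The path for $(F,\alpha,\beta)$ has cost
$$\bigl(L,\ \chi(H(F),\alpha,\beta)\bigr).$$
Every other feasible path is longer, and so more expensive.

Let $T=H(\mathcal F)\times\{1,\dots,K\}^2$, so that $|T|=NK^2$. By Proposition 6, the unique cheapest feasible path in $\mathcal M_\pi$ is the one whose tuple has the least rank in $T$.

**The comparisons.** Consider the rankings that put $Y\setminus T$ last, in a fixed order, and order $T$ arbitrarily. By Proposition 6, each comparison of costs can be answered with at most one comparison of ranks in $T$. The algorithm therefore finds the minimum of $|T|$ arbitrarily ordered elements. In a deterministic algorithm, every element but the minimum must lose a comparison, which takes $|T|-1$ comparisons.

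Now let a randomized algorithm make at most $q$ comparisons. Fix one such ranking $\pi$, and obtain $\pi_y$ from it by moving $y\in T$ to the front. If a run on $\pi$ neither compares $y$ nor returns its path, then the run on $\pi_y$ with the same random choices is identical, and is wrong. So on $\pi$, each $y$ is compared or returned with probability at least $2/3$. Summing over $T$ gives $2q+1\ge2|T|/3$. ∎

**Corollary 9.** *For $\mathcal F$ and $r$ as in Theorem 8, let $C(m)$ be the worst-case number of comparisons of the best deterministic generic algorithm on acyclic networks with at most $m$ edges.*

1. *If $m\ge(8Ur+1)^2$, then*
$$\bigl(1-O(Ur/\sqrt m)\bigr)Nm\le C(m)\le Nm.$$
2. *If $m\ge48Ur^2$, then*
$$C(m)=\Omega\!\left(N\min\left\{m,\Bigl(\frac m{Ur}\Bigr)^2\right\}\right).$$

*The implied constants are absolute.*

*Proof.* The network of Theorem 8 has at most $(K+8Ur)^2$ edges. For the first claim, take $K=\lfloor\sqrt m\rfloor-8Ur$ and use Proposition 7.

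For the second, take $K=\lfloor\min\{\sqrt{m/3},\,m/(48Ur)\}\rfloor\ge1$. Each of $K^2$, $16UrK$ and $16Ur^2$ is then at most $m/3$. ∎

For intervals, with $b<U$ and $m\gg(U\log U)^2$, we get $C(m)=(1-o(1))(U-b+1)m$. Thus, for a single connection, no refinement of the generic Dijkstra algorithm that remains generic saves a constant fraction of these comparisons in the worst case.

### C. Small networks

The bound of Corollary 9 falls below $Nm$ when $m$ is well below $U^2$. For some constraints, work can indeed be shared there. We contract the edges common to many filtered graphs, as in offline dynamic algorithms [17].

**Proposition 10.** *For every $0<\varepsilon<1$ there is a constant $d$ with the following property. For every $U$ divisible by $d$, there is a family of $N=\Theta(U^{d-1})$ channels for which a generic algorithm makes $O(N(m/U)^2U^\varepsilon)$ comparisons on every network with $U\le m\le U^2$ edges.*

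*Proof.* Let $d=\lceil14/\varepsilon\rceil$, and divide $\Omega$ into $d$ bands of $b=U/d$ units. A channel consists of the first $x_i\ge0$ units of each band $i$, where $\sum_i x_i=b$. Hence $N=\binom{b+d-1}{d-1}=\Theta(U^{d-1})$.

For each band, list the edges by decreasing length of their available initial segment of that band. Cut each list into at most $g=\lceil U^{1-\varepsilon/2}\rceil$ blocks of at most $\lambda=\lceil m/g\rceil$ edges.

The edges that offer the first $x_i$ units of band $i$ form a prefix of list $i$. Choose a block such that this prefix includes all earlier blocks and no edge of a later one. The $d$ chosen blocks are the *type* of the channel. There are at most $g^d$ types.

For a given type, call an edge *sure* if it precedes the chosen block in every list, and *doubtful* if it lies in some chosen block. The filtered graph of a channel of this type consists of all sure edges and some doubtful ones. The *terminals* are $s$, $t$ and the ends of the doubtful edges, and there are $O(\lambda)$ of them.

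For each type, run the Floyd–Warshall algorithm on the sure edges. Ignoring isolated vertices, this takes $O(m^3)$ comparisons. For each channel, run the Dijkstra algorithm on the terminals, using these distances and the doubtful edges that carry the channel. This takes $O(\lambda^2)$ comparisons. It is correct because a path splits at its doubtful edges into sure subpaths between terminals, and removing cycles from a walk does not raise its cost.

The total is $O(g^dm^3+N\lambda^2)$. The first term is $O(U^{d-7}U^6)=O(N)$, and the second is $O(N(m/U)^2U^\varepsilon)$. ∎

Here $r=O(\log U)$. So the second bound of Corollary 9 cannot be raised by a fixed power of $U$ while remaining valid for all families.

## VIII. Tractability

Let a constraint of size $S(U)$ be given for each $U$. Theorem 8 with $K=1$ forces $N-1$ comparisons on $O(U^3)$ edges, and some demand has $N\ge S(U)/U$. By this and Proposition 7, *a generic algorithm with polynomially many comparisons exists if and only if $S(U)$ is polynomially bounded.* For example, splitting a connection into a fixed number of intervals is tractable in this sense, while stepping over single units is not.

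The structures $\mathcal M_\pi$ are artificial. We now give three results for ordinary nonnegative costs with addition.

### A. Recurrences

A *recurrence* for a network is a fixed sequence of binary $\min$ and $+$ operations, applied to edge costs and earlier results. It must output the cost of a cheapest feasible path for all nonnegative real edge costs.

**Corollary 11.** *Every recurrence for the network of Theorem 8 has at least $NK^2-1$ operations $\min$.*

*Proof.* By distributivity, the output is the minimum cost over a set $X$ of multisets of edges.

Each $x\in X$ includes a feasible path. Indeed, with cost 0 on the edges of $x$ and 1 elsewhere, the output is 0.

Each feasible path $p$ belongs to $X$. Indeed, with cost 1 on $p$ and $m+1$ elsewhere, the output is $|p|$. It is attained by some $x$ that uses only edges of $p$ and includes a feasible path, and so $x=p$.

Distributivity holds in every cost structure, so the recurrence is correct in all of them. Tracing back the minima gives a multiset that includes a cheapest feasible path. We obtain a generic algorithm with one comparison per operation $\min$, and Theorem 8 applies. ∎

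### B. Linear programs

A *linear program* for a network is a polyhedron $P$ with an affine map $\varphi:P\to\mathbb R^m$ such that, for every cost vector $c\ge0$, the value $\min_{q\in P}c\cdot\varphi(q)$ is the cost of a cheapest feasible path. Its *size* is the number of inequalities that describe $P$. Equations and extra variables are free.

Size $Nm$ suffices: take a nonnegative flow from $s$ to $t$ in each filtered graph, with total value one. For the lower bound, we use the following result of Sgall [16, Corollary 3.5], as stated in [15, Theorem 3.3].

**Theorem 12** (Sgall). *Let $1\le j<\mu\le r$ be integers, and let $A,B\subseteq\{0,1\}^r$. If the inner products $a\cdot y$, for $a\in A$ and $y\in B$, take only $j$ values modulo $\mu$, then $|A||B|\le2^{r+j+r\,\mathrm{Ent}(j/r)}$, where $\mathrm{Ent}$ is the binary entropy.*

**Theorem 13.** *Let $\mathcal F$ be any family of $N\ge2^8$ channels of equal size, and let $r=\lfloor\log N\rfloor$. There is an acyclic network with $U2^{O(\sqrt r\log r)}$ edges for which every linear program has size at least $N2^{-O(\sqrt r\log r)}$.*

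*Proof.* Let $\mu=\lceil\sqrt r\rceil$. Following [15], for $a,y\in\{0,1\}^r$ define
$$f_a(y)=\prod_{j=0}^{\lfloor r/\mu\rfloor}(a\cdot y-j\mu)^2 .$$
This value is nonnegative, and is zero exactly when $\mu$ divides $a\cdot y$. The degree in $y$ is at most $D=2\lfloor r/\mu\rfloor+2\le r$. So we can write $f_a(y)=\sum_Jf_{a,J}(y_J)$, where $J$ ranges over the sets of $D$ coordinates.

**The network.** By Lemma 4 and averaging, fix a hash with $|H(\mathcal F)|\ge2^{r-1}$. The program has one block for each $J$, in series. A block has a parallel chain for each $\tau\in\{0,1\}^J$, whose $D$ arcs test $H_i=\tau_i$ for $i\in J$. The network has
$$4UD\,2^D\binom rD=U2^{O(\sqrt r\log r)}$$
edges. Each channel $F$ has exactly one tight path $p_F$. We identify paths with their incidence vectors.

**The costs.** Let $c'_a$ put the value $f_{a,J}(\tau)$ on the two edges that leave the first entry of chain $(J,\tau)$, and zero elsewhere. Choose $\Lambda>\sum_e|c'_a(e)|$, and let $c_a$ be $c'_a$ plus $\Lambda$ times the length. Then $c_a\ge0$, and
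$$c_a\cdot p_F=\Lambda L+f_a(H(F)).$$
Other feasible paths have length at least $L+1$. So every feasible path costs at least $\Lambda L$.

**The factorization.** Take a linear program of size $k$. Let $\mathcal D$ be the convex hull of the feasible paths plus the nonnegative orthant. This set is defined by inequalities $c\cdot x\ge\gamma$ with $c\ge0$, and so $\varphi(P)\subseteq\mathcal D$. For cost 1 on $p_F$ and $m+1$ elsewhere, $p_F$ is the only minimizer in $\mathcal D$. Hence $\varphi(q_F)=p_F$ for some $q_F\in P$.

The affine function $c_a\cdot\varphi(q)-\Lambda L$ is nonnegative on $P$. By the Farkas lemma, it equals on $P$ a nonnegative constant plus a nonnegative combination of the slacks of the $k$ inequalities. Thus
$$f_a(H(F))=\lambda_{a,0}+\sum_{i=1}^k\lambda_{a,i}\,\mathrm{slack}_i(q_F),\qquad\lambda_{a,i}\ge0.$$
Pick one channel for each $y\in H(\mathcal F)$. The positive entries of the matrix $(f_a(y))$, with columns $y\in H(\mathcal F)$, are then covered by $k+1$ rectangles that contain no zero.

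**The count.** In such a rectangle, the inner products take at most $\mu-1\le\sqrt r$ values modulo $\mu$. By Theorem 12, it has at most $2^{r+O(\sqrt r\log r)}$ entries.

In each column $y\ne0$, at least half of the entries are positive, since flipping a bit of $a$ in the support of $y$ changes $a\cdot y$ by one. So at least $(2^{r-1}-1)2^{r-1}$ entries are positive. Hence $k+1\ge2^{r-O(\sqrt r\log r)}$, and $2^r>N/2$ gives the claim. ∎

Consequently, all networks and demands have linear programs of size polynomial in $m$ and $U$ if and only if $S(U)$ is polynomially bounded.

### C. Running time

For unrestricted algorithms, our bounds are conditional. The Exponential Time Hypothesis was reported false in 2026 (see [18]), so we use neither it nor its strong form. The first consequence below is a randomized, nonuniform form of $\mathrm{FPT}=\mathrm W[1]$; see [19] for lower bounds based on $\mathrm{FPT}\ne\mathrm W[1]$. The second concerns clauses of unbounded width and number. We know of no algorithm that achieves either.

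**Theorem 14.** *Suppose that $\log S(U)/\log U\to\infty$. Consider the problem with edge costs 1 and 2, on directed or on undirected networks.*

1. *If it can be solved in time $(mU)^{O(1)}$, then there is a constant $c$ such that, for every fixed $k$, a $k$-clique in a graph with $\nu$ vertices can be detected in randomized time $O(\nu^c)$.*
2. *Suppose also that $S(U+1)\le S(U)^B$ for a constant $B\ge1$ and all large $U$. If the problem can be solved in time $S(U)^{1-\varepsilon}(mU)^{O(1)}$ for some $0<\varepsilon<1$, then for some $\eta>0$ the satisfiability of every CNF formula $\phi$ with $r$ variables can be decided in randomized time $2^{(1-\eta)r}|\phi|^{O(1)}$.*

*Proof.* Let $\phi$ have $r$ variables and $|\phi|$ occurrences of literals. A *trial* with parameters $U$ and $b$ draws a random hash with $r$ bits. It builds a program with one stage per clause, in which each literal is a parallel arc that tests the corresponding bit. It then solves the resulting network, which has $4U|\phi|$ edges, with lengths as costs. It accepts if the optimum is $L$. Building the network requires no knowledge of the channels.

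By Lemma 3, a trial accepts exactly when $H(F)$ satisfies $\phi$ for some channel $F$. So it never accepts an unsatisfiable formula. By Lemma 4, it accepts a satisfiable one with probability at least $N/(N+2^r)$.

For the first claim, let $k\ge2$, and add isolated vertices to make $\nu$ a power of two. Encode a list of $k$ vertices with $r=k\log\nu$ variables. For each pair of positions and each ordered pair of equal or nonadjacent vertices, one clause forbids that choice. Thus $|\phi|\le k^2\nu^2\log\nu$.

Take $U=\nu$. For $\nu$ large in terms of $k$, we have $S(U)\ge\nu^{k+1}$, so some demand has $N\ge2^r$. Two trials for every $b\le U$ then detect a clique with probability at least $3/4$. The exponent of the running time does not depend on $k$. The finitely many smaller graphs are handled by exhaustive search.

For the second claim, let $r$ be large, and let $U$ be the largest integer with $S(U)\le2^r$. Then $S(U)>2^{r/B}$ and $U=2^{o(r)}$. For some demand, $O(U2^r/S(U))$ trials accept a satisfiable formula with probability at least $3/4$. For a constant $c$, they take time at most
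$$2^{r+o(r)}S(U)^{-\varepsilon}|\phi|^c\le2^{(1-\varepsilon/B)r+o(r)}|\phi|^c .$$

We need not know this $U$ or this demand. Let $\eta=\varepsilon/(4B)$, and for every pair $b\le U'\le2^{\eta r}$ run trials for $2^{(1-3\eta)r}|\phi|^c$ steps. The right pair is included and gets enough time, and no pair accepts wrongly. The total time is $O(2^{(1-\eta)r}|\phi|^c)$. ∎

## IX. Conclusion

The tractability argument of [1] counts the allowed sets of units. We have shown that, when a demand asks for an exact number of units, this count decides tractability for generic algorithms and for linear programs, whatever the constraint. For deterministic generic algorithms on large acyclic networks, the worst case is asymptotically one comparison per channel and edge.

Our bounds concern a single connection in the worst case. They do not determine the cost of the whole tree of efficient labels, and they are consistent with the speedups seen in simulation.

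As future work, a demand could be allowed to use channels of different sizes. Lemma 3 does not cover this case, because a smaller channel can keep extra units without exceeding the length $L$.
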